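# Attractors beyond mean-field theory in the Sherrington–Kirkpatrick game

Claude

*Autonomous unpublished manuscript*

## Abstract

We show that the mean-field stability test for learning in Sherrington–Kirkpatrick (SK) games cannot be strengthened to a criterion for uniqueness. Consider the grand-canonical game of Chan and Galla with no producers, a small payoff correlation $\Gamma>0$, and sufficiently slow memory loss. Once the cost of playing exceeds $\varepsilon_0+\Gamma$, where $\varepsilon_0\approx0.407$, the mean-field fixed-point equations have exactly one solution, and it is stable. We prove that a typical large game nevertheless has exponentially many stable fixed points for costs between $\varepsilon_0$ and $\varepsilon_0+c\sqrt\Gamma$. Above $\varepsilon_0+C\sqrt\Gamma$ there is no pure Nash equilibrium with active players. For the two-action SK game we prove an explicit exponential lower bound on the number of stable fixed points, for every $0<\Gamma<1$ and every strength of the Gaussian bias, again at slow memory loss. In both settings the same bounds hold for limit cycles and for any prescribed hyperbolic strange attractor. How slow the memory loss must be depends on the parameters and on the attractor.

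## I. Introduction

When many players adapt to one another, two questions arise at once: whether learning settles down, and whether the outcome depends on where it started. Random games allow both to be asked of a typical interaction [1]. In the SK game of Garnier-Brun, Benzaquen and Bouchaud [2], each of $N$ players has two actions and interacts with all others through Gaussian payoffs.

Chan and Galla [3] added random biases to this game. They also introduced a grand-canonical version, in which speculators may abstain and pay a cost if they play. They solve mean-field equations for a fixed point and apply a linear stability test. Where the test is passed they predict a unique fixed point. Where it fails they find mainly volatile motion for negatively correlated payoffs, and mainly multiple fixed points for positively correlated payoffs.

The learning equations are those of a random neural network [4], and most earlier counts of fixed points concern averages over the disorder. The mean number of binary fixed points was calculated in [5]. Touboul [6] proves a formula for the growth rate of the mean number of equilibria with uncorrelated couplings. Takeuchi, Takahashi and Kabashima [7] use replicas to find the mean number of stable equilibria with correlated couplings. For typical samples, Minzer, Sah and Sawhney [8] and Dandi, Gamarnik and Zdeborová [9] construct states whose local fields stay away from zero, for symmetric couplings and no field. McKenna and Wu [10] compute the first moment of such states in an external field, and point out that existence would require a second moment. Coexistence of a stable rest state with other attractors has been found in related networks, where mean-field theory itself detects it [11].

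In this paper we construct attractors of typical games at slow memory loss. Our results limit how far the picture in [3] can be strengthened, in three ways.

1. In the grand-canonical game with small positive correlation, exponentially many stable fixed points can exist although the mean-field equations have only one solution, and that solution passes the test.
2. In the two-action game with any correlation $0<\Gamma<1$, no strength of the Gaussian bias removes the exponential multiplicity. The proof includes a second-moment calculation in a random field of arbitrary variance.
3. In both cases the multiple-fixed-point regime admits no theorem of convergence from almost every initial condition. It also contains exponentially many limit cycles and strange attractors.

Networks and games with *designed* couplings can imitate arbitrary flows [12–14], and we borrow this idea. Here the couplings are a typical Gaussian sample, and only the initial condition is chosen.

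Section II defines the model. Section III explains how strict best responses give rise to attractors. Sections IV and V treat the two games, and Sec. VI contains our conclusions. The proofs are in the appendices.

## II. Model formulation

### A. Learning dynamics

Let $y_i$ be the log-odds of the two options of player $i$. After rescaling time, both learning processes in [3] take the form

$$\dot y=-y+\lambda^{-1}\,[Af(y)+h],\qquad y\in\mathbb R^N. \tag{1}$$

Here $\lambda>0$ is the memory-loss parameter and $f$ acts componentwise. The pairs $(A_{ij},A_{ji})$ are independent centred Gaussians with variance $1/N$ and correlation $\Gamma$, and $A_{ii}=0$. The $h_i$ are independent $\mathcal N(-\varepsilon,\Delta^2)$ variables, independent of $A$.

- In the **SK game**, $f(y)=\tanh(y/2)$ and $\varepsilon=0$. The pure profiles are the vectors in $\{-1,1\}^N$.
- In the **grand-canonical game**, $f(y)=1/(1+e^{-y})$, $N$ counts the speculators, and $\varepsilon$ is the cost of playing. The pure profiles are the vectors in $\{0,1\}^N$.

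A fraction $s$ of speculators corresponds to $\Delta^2=(1-s)/s$, after dividing the payoffs, cost and $\lambda$ of [3] by $\sqrt s$. Thus $\Delta=0$ means that there are no producers.

We write "w.h.p." for probability tending to one as $N\to\infty$ with all other parameters fixed. The standard Gaussian density and distribution function are $\varphi$ and $\Phi$. The Euclidean and operator norms are $|\cdot|$ and $\|\cdot\|$.

### B. Mean-field fixed points

For the grand-canonical game without producers, the fixed-point equations of [3] read

$$\lambda\ln\frac{x}{1-x}=\eta-\varepsilon+\Gamma\chi x,\qquad \eta=\sqrt q\,z,\qquad q=\mathbb E x^2,\qquad \chi=\frac{\mathbb E[zx]}{\sqrt q}, \tag{2}$$

where $z$ is a standard Gaussian. We have integrated by parts in the last relation. If the first equation has several roots, we allow any choice among them, even a random one. The stability test is

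$$\mathbb E\,(\partial x/\partial\eta)^2<1. \tag{3}$$

### C. Frozen profiles and copies of a flow

For a pure profile $x$, put $s_i=1$ if $x_i=1$, and $s_i=-1$ otherwise. The *margin* of player $i$ is $s_i(Ax+h)_i$. A pure Nash equilibrium is a profile with no negative margin.

We say that the ensemble **freezes at rate $\Sigma$** if, for some $\kappa>0$, there are w.h.p. at least $e^{\Sigma N}$ pure profiles in each of which all but $o(N)$ margins are at least $\kappa$.

A *target* is a $C^1$ vector field $V$ on the closed unit ball $B\subset\mathbb R^d$, with $V(u)\cdot u<0$ for $|u|=1$. A *$\nu$-copy* of $V$ consists of a compact forward-invariant set $\mathcal U$ of (1) and a $C^1$ embedding of $B$ into $\mathcal U$, such that:

- the open ball is mapped into the interior of $\mathcal U$;
- the embedded ball is forward invariant and attracts all of $\mathcal U$ exponentially, faster than any contraction within the ball;
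- the motion on it is $\dot u=\tau\tilde V(u)$, with a constant $\tau>0$ and $\|\tilde V-V\|_{C^1}\le\nu$.

The ensemble is **universal at rate $\Sigma$** if, for every target $V$ and every $\nu>0$, there is $\lambda_0>0$ with the following property. For each fixed $\lambda\in(0,\lambda_0)$, w.h.p. Eq. (1) has at least $e^{\Sigma N}$ disjoint $\nu$-copies of $V$.

The choice $V(u)=-u$ then gives $e^{\Sigma N}$ linearly stable fixed points. Hyperbolic attractors persist, up to orbit equivalence, under small $C^1$ perturbations [15]. Other targets therefore give equally many stable limit cycles, or hyperbolic strange attractors such as a suspended solenoid. Each has an open basin.

## III. From frozen profiles to attractors

**Proposition 1.** *In either game, let $0<\Gamma<1$. If the ensemble freezes at rate $\Sigma$, it is universal at every rate $\Sigma'\in(0,\Sigma)$.*

The proof, in Appendix D, has three ingredients. A typical game contains a set of order $\lambda^2N$ players whose mutual payoffs are close to a network that imitates $V$. The other players have so many frozen profiles that exponentially many of these supply the biases this network needs. Finally, the margins keep the other players almost still while the network runs.

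It remains to find parameters at which the ensemble freezes.

## IV. SK game and role of the random field

Let $\beta_*>0$ solve $(1+\Delta^2)\beta_*=2\Gamma\varphi(\beta_*)$, and put

$$\Sigma_*=[2\Phi(\beta_*)-1]\ln2-\beta_*\varphi(\beta_*). \tag{4}$$

**Theorem 1.** *Let $\Delta\ge0$, $0<\Gamma\le1$ and $0<\Sigma<\Sigma_*$. The SK game freezes at rate $\Sigma$. If $\Gamma<1$, it is universal at rate $\Sigma$.*

The proof is in Appendices A and B. The idea is that the response of the other players reinforces whichever action a player takes, by an amount $\Gamma\chi$. If the remaining field is smaller than this, both actions are self-consistent, and we choose between them by a coin toss. These are the multiple roots mentioned in a footnote of [3]. Similar branches occur in networks with explicit self-couplings [16]. The first term in (4) is the entropy of the coins, and the second is the cost of producing the reinforcement.

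Since $\beta_*<0.65$ and $2\Phi(\beta)-1\ge2\beta\varphi(\beta)$, we have

$$\Sigma_*\ge(2\ln2-1)\,\beta_*\varphi(\beta_*)>\frac{0.08\,\Gamma}{1+\Delta^2}.$$

This is within a factor of four of an upper bound for pure equilibria. Indeed, the margins of a fixed profile have the law of $\sqrt{v_N}\,g_i+t$. Here the $g_i$ are independent standard Gaussians, $t\sim\mathcal N(0,\Gamma/N)$, and $v_N=1+\Delta^2-(1+\Gamma)/N$. By concavity of $\ln\Phi$, the mean number of pure equilibria is

$$\mathbb E\,[2\Phi(t/\sqrt{v_N})]^N\le e^{N\Gamma/(\pi v_N)}.$$

The condition $\Gamma<1$ is necessary for universality. For symmetric $A$ and $m=f(y)$, the function $-\frac12m\cdot Am-h\cdot m+\lambda\sum_i\int^{m_i}f^{-1}$ decreases strictly away from fixed points, so there are no cycles.

## V. Grand-canonical SK game

Define

$$\varepsilon_0=\max_{0<q<1}\sqrt q\;\Phi^{-1}(1-q)\approx0.407 .$$

This is the largest cost at which $q=\Phi(-\varepsilon/\sqrt q)$ has a positive solution. That equation is the limit of (2) for $\Gamma=0$ and $\lambda\to0$.

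**Theorem 2.** *There are constants $c,C,\Gamma_0>0$ such that the following hold for the grand-canonical game with $\Delta=0$ and $0<\Gamma<\Gamma_0$.*

*(a) If $\varepsilon>\varepsilon_0+\Gamma$, then for all sufficiently small $\lambda$, Eqs. (2) have exactly one solution. It satisfies (3), with left-hand side $O(\lambda^{-2}e^{-2\varepsilon/\lambda})$.*

*(b) If $|\varepsilon-\varepsilon_0|\le c\sqrt\Gamma$, the ensemble is universal at rate $c\Gamma$.*

*(c) If $\varepsilon\ge\varepsilon_0+C\sqrt\Gamma$, then w.h.p. the only pure Nash equilibrium is the one in which everybody abstains.*

*In addition, fix any $(\Delta,\varepsilon)$ with $\Delta>0$ or $\varepsilon\le\varepsilon_0$. The grand-canonical game is then universal at a positive rate for all sufficiently small $\Gamma>0$.*

The proof is in Appendices A and C. For small $\Gamma$, parts (a) and (b) both apply on the non-empty interval

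$$\varepsilon_0+\Gamma<\varepsilon\le\varepsilon_0+c\sqrt\Gamma .$$

There the mean-field equations show only a nearly empty market, and the left-hand side of (3) can be made arbitrarily small. The game nevertheless has exponentially many stable fixed points, cycles and strange attractors. By part (a), no overlooked branch of (2) accounts for them.

The square root arises as follows. Near $\varepsilon_0$ there are $e^{c\Gamma N}$ well-separated frozen profiles. Some of them, by chance, offer every player an extra payoff $a$, and this happens with probability $e^{-O(a^2N)}$. The market can therefore absorb an extra cost of order $\sqrt\Gamma$. In (2), the correlation shifts payoffs by at most $\Gamma$.

## VI. Conclusions and discussion

A unique and stable solution of the mean-field fixed-point equations does not imply that a random game has a unique stable fixed point. Nor does it imply that learning converges from almost every initial condition. In the two-action game, both conclusions fail at sufficiently slow memory loss for every $0<\Gamma<1$, however strong the Gaussian bias.

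Our results concern the existence of attractors. We do not estimate $\lambda_0$ or the size of the basins, and the initial conditions we use depend on the payoffs. The results are therefore compatible with the simulations in [3], and with mean-field predictions for initial conditions chosen independently of the game. Theorem 2(c) excludes pure equilibria only. The cost above which learning has a single attractor remains to be determined.

## Appendix A: A weighted count of profiles

Constants $c,C$ may change from line to line.

### 1. Preliminaries

Adding independent diagonal entries of variance $(1+\Gamma)/N$ changes $A$ by $o(1)$ in operator norm. This affects neither freezing nor the argument of Appendix D. Except in Appendix C.4, we therefore take

$$A=\sqrt\Gamma\,S+\sqrt{1-\Gamma}\,G .$$

Here $S$ is a GOE matrix with off-diagonal variance $1/N$, and $G$ has independent $\mathcal N(0,1/N)$ entries. The law of $A$ is invariant under orthogonal conjugation. We use two standard facts [17].

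**(G1) Concentration.** If an event has probability at least $e^{-aN-o(N)}$, then w.h.p. $(S,G,h)$ lies within $C\sqrt a+o(1)$ of it. Distance is measured by the operator norm for matrices and by $|\cdot|/\sqrt N$ for $h$.

**(G2) Sudakov's inequality.** Let $\mathcal G$ be a finite subset of the unit ball with mutual distances at least $d_0$, and let $g$ be a standard Gaussian vector. Then $\max_{x\in\mathcal G}g\cdot x$ has mean at least $cd_0\sqrt{\ln|\mathcal G|}$. Its variance is at most one.

The combination of a second moment with concentration goes back to Frieze [18].

### 2. First moment

For $\kappa,b>0$ let

$$w(\xi)=\tfrac12\mathbf 1\{\xi>\kappa\}+\tfrac12\mathbf 1\{\xi>\kappa+2b\}.$$

For a fixed profile with $|x|^2=qN$, the vector $Ax$ has the law of $\sqrt q\,g+tx$, with $g$ standard Gaussian and $t\sim\mathcal N(0,\Gamma/N)$ independent. We suppress the rounding of $qN$. Set

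- $q=1$, $t_0=\kappa+b$ and $\zeta_i=g_i+h_i$ in the SK game;
- $t_0=2(\kappa+b)$ and $\zeta_i=\sqrt q\,g_i+h_i+t_0/2$ in the grand-canonical game.

At $t=t_0$ the margin of player $i$ is $s_i\zeta_i+\kappa+b$. Its weight $w$ equals the probability that $\operatorname{sgn}(\zeta_i+\theta_i)=s_i$, where $\theta_i=\pm b$ is a fair coin. Summing the product of the weights over $x$ therefore amounts to drawing independent triples $(g_i,h_i,\theta_i)$ and setting $s_i=\operatorname{sgn}(\zeta_i+\theta_i)$. We call this the *reference law*.

Under the reference law define

$$\chi=\mathbb E[g_ix_i]/\sqrt q,\qquad p=\mathbb P(|\zeta_i|<b),\qquad \Sigma_1=p\ln2-\Gamma\chi^2/2 .$$

We shall choose the parameters so that

$$\mathbb Ex_i^2=q,\qquad t_0=\Gamma\chi,\qquad \Sigma_1>0. \tag{A1}$$

Let $W_x$ be the product of $w$ over all margins of $x$, multiplied by the indicator of the following conditions:

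1. $|x|^2=qN$;
2. the number of factors equal to $1/2$ is within $N^{3/4}$ of $pN$;
3. $|\mathbf 1\cdot Gx|\le N^{3/4}$;
4. $x\cdot Ax\in J$, where $J$ is a fixed unit interval within $N^{3/4}$ of $(\chi+t_0)qN$.

Put $Z=\sum_xW_x$. Under the reference law, condition 1 has probability at least $c/\sqrt N$, and the three tolerances $N^{3/4}$ are exceeded with probability at most $e^{-c\sqrt N}$. For some $J$, all four conditions thus hold with probability at least $N^{-2}$. This remains true, up to a factor of two, for $|t-t_0|\le N^{-3}$. Since $t_0^2/(2\Gamma)=\Gamma\chi^2/2$,

$$\mathbb EZ\ge e^{-N\Gamma\chi^2/2-o(N)},\qquad W_x=e^{-N(\Sigma_1+\Gamma\chi^2/2)+o(N)}\ \text{ if } W_x\ne0 . \tag{A2}$$

Suppose we can show that

$$\mathbb EZ^2\le e^{o(N)}(\mathbb EZ)^2. \tag{A3}$$

By the Paley–Zygmund inequality, with probability $e^{-o(N)}$ there are then at least $e^{\Sigma_1N-o(N)}$ profiles with $W_x\neq0$. A perturbation of size $o(1)$ changes only $o(N)$ margins of a profile by more than $\kappa/2$. So (G1) shows that the ensemble freezes at every rate below $\Sigma_1$.

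### 3. Pairs of profiles

Let $x'\ne\pm x$, with $|x|^2=|x'|^2=qN$. The vectors $Q_\pm=(x\pm x')/|x\pm x'|$ are orthonormal. In an orthonormal basis containing them, all coordinates of $AQ_+$ and $AQ_-$ are independent, with one exception. The standard Gaussians $\xi_1=\sqrt N\,Q_+\cdot AQ_-$ and $\xi_2=\sqrt N\,Q_-\cdot AQ_+$ have correlation $\Gamma$. We have

$$x\cdot Ax-x'\cdot Ax'=\frac{|x+x'|\,|x-x'|}{2\sqrt N}\,(\xi_1+\xi_2),$$

so condition 4 forces $|\xi_1+\xi_2|\le C$. On that set the joint density of $\xi_1,\xi_2$ is at most $C(1-\Gamma^2)^{-1/2}$ times the product of the marginals.

At the price of this factor, we may bound $\mathbb E[W_xW_{x'}]$ by dropping condition 3 and assuming

$$AQ_\pm=g_\pm/\sqrt N+t_\pm Q_\pm. \tag{A4}$$

Here $g_\pm$ are standard Gaussian vectors and $t_\pm\sim\mathcal N(0,\Gamma/N)$, all independent.

To treat $\Gamma=1$ we run the argument at $\Gamma=1-1/N$. The factor is then polynomial in $N$, and $A$ changes by $o(1)$.

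## Appendix B: Further details of the analysis of the SK game

### 1. An inequality for one player

**Lemma 1.** *Let $0<\beta\le0.65$, $\mu\ge1-\beta^2/50$ and $0<\alpha<1$. Let $X\sim\mathcal N(0,\alpha)$, $U\sim\mathcal N(0,1-\alpha)$ and fair coins $\theta,\theta'\in\{\pm\beta\}$ be independent. Put*

$$z_\alpha(\tau)=\frac{\mathbb P(X+U+\theta>\beta\tau,\ X-U+\theta'>\beta\tau)}{\beta\varphi(\beta)} .$$

*Then, for $0<a\le\alpha/\beta^2$ and all real $\tau$,*

$$a\ln\frac{e\,z_\alpha(\tau)}{a}\le z_\alpha(0)-\tau+\frac{\mu\tau^2}{2}. \tag{B1}$$

*Proof.* We may take $\mu=1-\beta^2/50>0.99$. Write $z=z_\alpha$, $\psi=-z'\geq0$, and

$$\omega=\beta^{-1}\sqrt{\alpha/(1-\alpha)},\qquad \ell=\beta^2\omega,\qquad x=\tau/\omega.$$

Conditioning on $X+U$ gives

$$\psi(\tau)=e^{-\beta^2\tau^2/2}\big[e^{\beta^2\tau}P_1+e^{-\beta^2\tau}P_2\big],$$

$$2P_1=\Phi(-x+1/\omega)+\Phi(-x-\ell),\qquad 2P_2=\Phi(-x+\ell)+\Phi(-x-1/\omega).$$

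From $P_1(-\tau)=1-P_2(\tau)$ and from $e^y\ge1+y$, respectively,

$$\psi(\tau)+\psi(-\tau)=2e^{-\beta^2\tau^2/2}\cosh(\beta^2\tau)\le2, \tag{B2}$$

$$\psi\ge(1-\beta^2\tau^2/2)(P_1+P_2)+\beta^2\tau(P_1-P_2). \tag{B3}$$

For $\tau\ge0$ we have $\Phi(-x+\ell)+\Phi(-x-\ell)\ge2\Phi(-x)$, and hence

$$P_1+P_2\ge\psi_0(\tau):=\tfrac12\Phi(-x+1/\omega)+\Phi(-x)+\tfrac12\Phi(-x-1/\omega).$$

Here $\psi_0(0)=1$, and $-\psi_0'/2$ is a probability density with Fourier transform $e^{-\omega^2\xi^2/2}\cos^2(\xi/2)\ge0$. Its maximum is therefore at zero and decreases with $\omega$. Thus

$$-\psi_0'\le\frac{\varphi(0)+\varphi(1/\omega)}{\omega}\le\begin{cases}0.91,&\omega\ge1/2,\\ 0.46/\omega,&\omega\le1/2.\end{cases} \tag{B4}$$

**Case $\omega\ge1/2$.** We claim that $\psi(\tau)\ge1-0.98\tau$ for $\tau\ge0$. Only $\tau\le1.03$ needs checking.

If $\omega\le1/\beta$, then $\ell\le1/\omega$, so $P_1\ge P_2$. Equations (B3) and (B4) give

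$$\psi\ge(1-0.212\tau^2)(1-0.91\tau)\ge1-0.97\tau.$$

If $\omega>1/\beta$, then $\psi_0\ge1-0.8\beta\tau$ and $P_2-P_1\le1/2$. Hence

$$\psi\ge1-\tau\,[0.8\beta+\beta^2(1+\tau)/2]\ge1-0.95\tau.$$

This proves the claim. By (B2), also $\psi(-\tau)\le1+0.98\tau$ for $\tau\ge0$. Integration gives $z(\tau)\le z(0)-\tau+\mu\tau^2/2$ for all $\tau$. Since $a\ln(ez/a)\le z$, (B1) follows.

**Case $\omega<1/2$.** Now $\ell\le0.212$. We first establish two estimates.

*First, $\psi\ge\psi_0$ on $[0,1]$.* By (B3) it suffices that $P_1/P_2\ge(2+\tau)/(2-\tau)$.

- For $\tau\le1/2$, put $y=\Phi(-x-\ell)\le1/2$. Then $P_1/P_2\ge(0.84+y)/(0.2+y)>5/3$.
- For $1/2\le\tau\le3/4$, we have $P_1/P_2\ge0.69/0.22>3$.
- For $3/4\le\tau\le1$, we have $P_1/P_2\ge0.5/0.11>3$.

*Second,*

$$z(0)=\tfrac12+\omega\varphi(0)+e_0\qquad\text{with}\qquad e_0\ge\beta^2/10. \tag{B5}$$

Given $\theta=\theta'=\beta$, the event in $z(0)$ has probability at least $2\Phi(\beta)-1\ge2\beta\varphi(\beta)(1+\beta^2/3)$. This contributes at least $\frac12+\beta^2/6$.

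Given $\theta=-\theta'$, it has probability $\mathbb P(|U+\beta|<X)$. The density of $U$ at $-\beta$ is at least $\varphi(\beta)$, because $\beta^2\le1-\alpha$. Expanding about that point with $e^y\ge1+y$ gives

$$\mathbb P(|U+\beta|<X)\ge\varphi(\beta)\,\mathbb E\Big[2X_+-\frac{X_+^3}{3(1-\alpha)}\Big]=2\varphi(\beta)\varphi(0)\sqrt\alpha\,\Big(1-\frac{\omega^2\beta^2}{3}\Big).$$

This contributes at least $\omega\varphi(0)(1-\omega^2\beta^2)\ge\omega\varphi(0)-\beta^2/20$, which proves (B5).

Now put $k=1.7\omega<0.85$. As $a\le\omega^2$, we have $a\ln(ez/a)\le kz+\omega^2\ln(1/k)$. It is therefore enough to show that

$$R(\tau):=z(0)-\tau+\mu\tau^2/2-kz(\tau)\ge\omega^2\ln(1/k). \tag{B6}$$

For $-1\le\tau\le0$, the first estimate together with (B2) and (B4) gives $k\psi\le0.85+0.79|\tau|$. For $\tau\le-1$ we have $k\psi\le1.7$. So $R'\le0$ on the negative axis, and we may assume $\tau\ge0$.

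Let $\bar\tau=\min(\tau,1)$, $y=(1-\bar\tau)/\omega$ and $\mathcal M(y)=y\Phi(y)+\varphi(y)$. Then

$$-\tau+\mu\tau^2/2\ge-\tfrac12+\tfrac12\omega^2y^2-\frac{1-\mu}{2\mu}.$$

Since $\int_0^\infty\psi_0\ge\frac12+\omega\varphi(0)$, our two estimates also give

$$z(\tau)\le z(\bar\tau)\le e_0+\int_{\bar\tau}^\infty\psi_0\le e_0+\frac\omega2\,[\mathcal M(y)+2\mathcal M(y-2)+\mathcal M(y-4)].$$

We have $(1-k)e_0\ge0.015\beta^2\ge(1-\mu)/(2\mu)$. Consequently $R\ge\omega\varphi(0)-\omega^2K(y)$, where

$$K(y)=0.85\,[\mathcal M(y)+2\mathcal M(y-2)+\mathcal M(y-4)]-y^2/2 .$$

By (B4) at $\omega=1/2$, we have $K''\le-0.22$. Also $K(1)<0.563$ and $|K'(1)|<0.015$. Hence $K<0.57$ everywhere. Finally,

$$\varphi(0)/\omega+\ln(1.7\omega)\ge1+\ln[1.7\varphi(0)]>0.61,$$

which proves (B6). ∎

### 2. Proof of Theorem 1

Let $v=1+\Delta^2$ and take $\beta$ slightly below $\beta_*$. Set $b=\beta\sqrt v$, so that $\chi=2\varphi(\beta)/\sqrt v$. Set $t_0=\Gamma\chi$, $\kappa=t_0-b>0$ and $\mu=b/t_0$. As $\beta\uparrow\beta_*$, we have $\mu\uparrow1$ and $\Sigma_1\to\Sigma_*$. We may thus assume (A1), $\Sigma_1>\Sigma$, and the hypothesis on $\mu$ in Lemma 1.

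By (A2), pairs with $x'=\pm x$ contribute at most $e^{o(N)}(\mathbb EZ)^2$ to $\mathbb EZ^2$. Consider next pairs that agree on $a_+N$ players and disagree on $a_-N$ players, with $a_\pm>0$. Put $\alpha_-=a_-/v$ and $\alpha_+=1-\alpha_-$.

Under (A4) and given $t_\pm$, the players are independent. The two margins of a player in class $\pm$ have the law of $\sqrt v(X+U)+t_\pm$ and $\sqrt v(X-U)+t_\pm$, with $\alpha=\alpha_\pm$. The mean product of their weights is $\mathcal Z_\pm(t_\pm)/2$, where

$$\mathcal Z_\pm(t)=\chi b\,z_{\alpha_\pm}\big((t_0-t)/b\big).$$

Exchanging $X$ and $U$ shows that $\mathcal Z_+(t_0)+\mathcal Z_-(t_0)=1$.

There are at most $2^N\prod_\pm a_\pm^{-a_\pm N}$ such pairs. Up to a polynomial factor, their contribution is at most

$$\prod_\pm\mathbb E\exp\Big[Na_\pm\ln\frac{\mathcal Z_\pm(t_\pm)}{a_\pm}\Big]. \tag{B7}$$

We have $a_\pm\le v\alpha_\pm$ and $\chi b\ge b^2=v\beta^2$. So Lemma 1 applies with $a=a_\pm/(\chi b)$, and it gives

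$$a_\pm\ln\frac{\mathcal Z_\pm(t)}{a_\pm}\le\mathcal Z_\pm(t_0)-a_\pm+\frac{t^2-t_0^2}{2\Gamma}.$$

We use this for $|t|\le3$, where the term in $t^2$ cancels against the density of $t_\pm$. The left side never exceeds one, so the range $|t|>3$ is negligible. The terms $\mathcal Z_\pm(t_0)-a_\pm$ sum to zero. Hence (B7) is at most $CNe^{-N\Gamma\chi^2}$, uniformly in $a_\pm$.

This proves (A3), and hence freezing. Proposition 1 gives universality. ∎

## Appendix C: Further details of the analysis of the grand-canonical game

### 1. Second moment

Fix $q\in(0,1)$ and $\Delta\ge0$, and put

$$\varepsilon(q)=\sqrt{q+\Delta^2}\;\Phi^{-1}(1-q).$$

Constants in this subsection and the next depend only on $q$ and $\Delta$, and $\Gamma$ is small.

Choose $b=0.45t_0$ and $\kappa=0.05t_0$. By the implicit function theorem, the two equations in (A1) can be solved for $t_0$ and a cost $\varepsilon_1=\varepsilon(q)+O(\Gamma)$. Since $\chi$ is the density of $\zeta_i+\theta_i$ at zero, $p=0.9\Gamma\chi^2+O(\Gamma^2)$. Therefore

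$$\Sigma_1=(0.9\ln2-\tfrac12)\Gamma\chi^2+O(\Gamma^2)\ge c\Gamma .$$

We first work at cost $\varepsilon_1$. Consider pairs with $x\cdot x'=rqN$, where $0\le r<1$. If $t_+=t_-=t_0$ in (A4), then

$$Ax=\sqrt q\,g+t_0x,\qquad Ax'=\sqrt q\,g'+t_0x',$$

where $g_i$ and $g_i'$ have correlation $r$. Summing the weights over pairs amounts to generating $x,x'$ from $g,g',h$ and two independent sets of coins. Call this law $\mathbb P_r$. Let $\mathcal O_r$ be the event that the generated pair has overlap $r$ and satisfies conditions 1 and 4.

Fixing $t_\pm=t_0$ changes only the law of $Q_\pm\cdot AQ_\pm$, from $\mathcal N(0,(1+\Gamma)/N)$ to $\mathcal N(t_0,1/N)$. At the value $t_0+\chi+D$, the ratio of these two densities is at most $\exp[N\Gamma(D^2-\chi^2)/2]$. Overlap $r$ thus contributes at most

$$Ce^{-N\Gamma\chi^2}\,\mathbb E_r\big[e^{N\Gamma(D_+^2+D_-^2)/2};\,\mathcal O_r\big],\qquad D_\pm=\frac{Q_\pm\cdot g_\pm}{\sqrt N}-\chi. \tag{C1}$$

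Under $\mathbb P_r$, the case of equal coins shows that $x_i\ne x_i'$ with probability at least $c\sqrt{1-r}$. On $\mathcal O_r$ the fraction of such players is $2q(1-r)$. Fix $r_0<1$, independent of $\Gamma$, so that the former is at least twice the latter for $r>r_0$. We distinguish three ranges.

*Range $r\le r_0$.* Put $e_1=x\cdot(g'-rg)/(\sqrt qN)$, and define $e_2$ by exchanging the two profiles. On $\mathcal O_r$, condition 4 gives

$$D_\pm=\pm\frac{e_1+e_2}{2(1\pm r)}+o(1).$$

The vector $g'-rg$ is independent of $x$. Given $x$ with $|x|^2=qN$, the variable $e_1$ is therefore a centred Gaussian of variance at most $1/N$. The same holds for $e_2$ given $x'$. By Cauchy–Schwarz, the expectation in (C1) is at most $e^{o(N)}$ for small $\Gamma$.

*Range $r_0<r\le1-\Gamma^{3/2}$.* Chernoff's bound gives $\mathbb P_r(\mathcal O_r)\le e^{-c\Gamma^{3/4}N}$. Also $D_\pm^2\le2|g_\pm|^2/N+2$. By Cauchy–Schwarz, (C1) is at most $e^{C\Gamma N-c\Gamma^{3/4}N}$. A pair of non-zero weight has weight at least $e^{-C\Gamma N}$. So the probability that any such pair lies in this range is exponentially small.

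*Range $r>1-\Gamma^{3/2}$, including $x'=x$.* Each $x$ has at most $e^{CN\Gamma^{3/2}\ln(1/\Gamma)}\le e^{\Sigma_1N/4}$ such neighbours. By (A2), they contribute at most $e^{o(N)}(\mathbb EZ)^2$.

This proves (A3). With probability $e^{-o(N)}$ we can moreover select, greedily, $e^{\Sigma_1N/2}$ profiles of non-zero weight whose mutual overlaps are all at most $r_0$. By (G1), w.h.p. there is a family of this size and separation in which every member has $\mathbf 1\cdot Gx=o(N)$, and all but $o(N)$ margins at least $\kappa/2$.

### 2. Shifting the cost

Let $\tilde g$ be a fresh standard Gaussian vector. Replace $G$ by

$$\tilde G=G+\mathbf 1(\tilde g-G^{\mathsf T}\mathbf 1)^{\mathsf T}/N.$$

This resamples the column sums and preserves the law of $G$. For $x$ in the family just constructed, the new payoff matrix satisfies

$$\tilde Ax=Ax+\big[\sqrt{1-\Gamma}\;\tilde g\cdot x/N+o(1)\big]\mathbf 1 .$$

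Split the family into $e^{\Sigma_1N/4}$ groups of equal size. By (G2), the maximum of $\tilde g\cdot x/N$ over a group has mean at least $c\sqrt\Gamma$. Deleting one member changes this mean by $O(N^{-1/2})$, and for a single member the mean is zero.

For any $|a|\le c\sqrt\Gamma$, each group therefore has a subgroup whose mean maximum is $|a|+o(1)$. The variance is at most $1/N$. With conditional probability $1-o(1)$, the maximiser (or the minimiser, if $a<0$) has $\tilde g\cdot x/N=a+o(1)$. By Markov's inequality, w.h.p. this happens in at least half of the groups.

The selected profiles keep their margins, up to $o(1)$, in the game $\tilde A$ with cost $\varepsilon_1+a\sqrt{1-\Gamma}$. So the ensemble freezes at rate $c\Gamma$ whenever $|\varepsilon-\varepsilon(q)|\le c\sqrt\Gamma$.

The function $\varepsilon(q)$ takes every value in $(-\infty,\varepsilon_0]$ if $\Delta=0$, and every real value if $\Delta>0$. Proposition 1 now gives Theorem 2(b) and the last statement of the theorem. ∎

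### 3. Uniqueness of the mean-field solution

Let $2a=\varepsilon-\Gamma-\varepsilon_0>0$. Every solution of (2) has $|\chi|\le1$ by Cauchy–Schwarz. Hence $x\le e^{(\eta-\varepsilon_0-2a)/\lambda}$, and

$$q\le\Phi\big(-(\varepsilon_0+a)/\sqrt q\big)+e^{-2a/\lambda}.$$

By the definition of $\varepsilon_0$, the first term divided by $q$ is less than one on $(0,1]$. This ratio is continuous and vanishes as $q\to0$. So $q\le Ce^{-2a/\lambda}\le\lambda^2$ for small $\lambda$.

For $|\eta|\le\varepsilon_0/2$, every root has $x\le e^{-\varepsilon_0/(2\lambda)}$. The root $x(\eta)$ is then unique, with $0\le\partial_\eta x\le2x/\lambda$. Writing $\chi=\mathbb E[z(x-x(0))]/\sqrt q$, we obtain

$$|\chi|\le\frac2\lambda e^{-\varepsilon_0/(2\lambda)}+\frac{2}{\sqrt q}\,\varphi\Big(\frac{\varepsilon_0}{2\sqrt q}\Big)\le\lambda .$$

All solutions thus lie in the box $0\le q\le\lambda^2$, $|\chi|\le\lambda$. In this box the root is unique for every $\eta$. It is a fixed smooth function of $(\eta-\varepsilon)/\lambda$ and $\Gamma\chi/\lambda$, and its derivatives of order $0\le j\le3$ in $(\eta,\chi)$ are bounded by $C\lambda^{-j}e^{(\eta-\varepsilon)/\lambda}$.

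Using $\partial_q\mathbb E=\frac12\mathbb E\,\partial_\eta^2$, the map $(q,\chi)\mapsto(\mathbb Ex^2,\mathbb E\,\partial_\eta x)$ is $O(\lambda^{-3}e^{-\varepsilon/\lambda})$ in $C^1$. It is therefore a contraction of the box. The same bounds give $\mathbb E(\partial_\eta x)^2=O(\lambda^{-2}e^{-2\varepsilon/\lambda})$. This proves Theorem 2(a). ∎

### 4. Absence of active pure equilibria

Here $A$ has zero diagonal. An equilibrium with $qN\ge1$ active players has $x\cdot Ax\ge\varepsilon_0qN$, which has probability at most $e^{-\varepsilon_0^2N/4}$. A union bound excludes all $q\le q_0$, for some absolute $q_0>0$.

For $q>q_0$, the covariance of $Ax$ has eigenvalue $(1+\Gamma)(q-1/N)$ along $x$. Its other eigenvalues lie in $[q-2/N,q]$. The density of $Ax$ relative to $\mathcal N(0,qI)$ is thus at most $C\exp[\Gamma\xi^2/(2+2\Gamma)]$, where $\xi$ is the standardised coordinate along $x$. This function is bounded in $L^{1/\Gamma}$, uniformly in $N$.

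By Hölder's inequality, the mean number of equilibria of this size is at most

$$C_\Gamma\binom{N}{qN}^{\Gamma}\,\mathbb P\big(\mathrm{Bin}(N,p_q)=qN\big)^{1-\Gamma},\qquad p_q=\Phi(-\varepsilon/\sqrt q).$$

Since $q\ge\Phi(-\varepsilon_0/\sqrt q)$, we have $q-p_q\ge c\min(1,\varepsilon-\varepsilon_0)$. Hoeffding's inequality bounds the mean by

$$C_\Gamma\exp\big\{N[\Gamma\ln2-2(1-\Gamma)(q-p_q)^2]\big\}.$$

This is exponentially small if $\varepsilon-\varepsilon_0\ge C\sqrt\Gamma$ with $C$ large and $\Gamma$ small. Summing over $q$ proves Theorem 2(c). ∎

## Appendix D: Construction of the attractors

### 1. Steering the fields

The following lemma uses successive approximation, as in sparse regression codes [19].

**Lemma 2.** *Fix $d_0,R>0$. There is $C$ such that the following holds for each fixed $\gamma\in(0,1/2)$. Let $\mathcal F$ be a subset of the unit ball of $\mathbb R^n$ with mutual distances at least $d_0$ and $|\mathcal F|\ge\gamma^{-Ck}$. Let $G$ be a $k\times n$ standard Gaussian matrix, and let $|y|\le R\sqrt k$. With probability tending to one as $k\to\infty$, at least $\gamma^{Ck}|\mathcal F|$ members satisfy $|Gx-y|\le\gamma\sqrt k$.*

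*Proof.* Let $\ell=C_1k$, with $C_1\ge1$. Consider a group of $\lceil e^\ell\rceil$ members and a unit vector $u$. By (G2) and a union bound, with probability $1-o(1)$ some member of the group has

$$u\cdot Gx\ge c_1\sqrt\ell,\qquad |Gx|\le4\sqrt\ell, \tag{D1}$$

where $c_1\in(0,1]$ depends only on $d_0$.

Put $\vartheta=c_1^2/64$, $Y_j=(1-\vartheta)^jY_0$ and $\alpha_j=c_1Y_j/(16\sqrt\ell)$. Choose $Y_0$, proportional to $\sqrt\ell$, so that $\sum_{j\ge0}\alpha_j^2=1$. Choose $C_1$ so that $Y_0\ge R\sqrt k$. With independent copies $G_j$, write

$$G=\sum_{j<J}\alpha_jG_j+(1-\vartheta)^JG_J .$$

Suppose all surviving members have residual $y-\sum_{i<j}\alpha_iG_ix$ of norm at most $Y_j$. A fraction $e^{-Ck}$ of these residuals lie within $\vartheta Y_j$ of a common point $r$ with $|r|\le Y_j$. Split the corresponding members into groups, and apply (D1) to $G_j$ with $u$ along $r$. By Markov's inequality, with probability $1-o(1)$ at least half of the groups contain a member with

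$$|r-\alpha_jG_jx|^2\le|r|^2-\frac{c_1^2}{8}Y_j|r|+\frac{c_1^2}{16}Y_j^2\le(1-2\vartheta)^2Y_j^2 .$$

Its new residual has norm at most $Y_{j+1}$. Each step thus retains a fraction $e^{-Ck}$ of the members.

After $J=O(\ln(1/\gamma))$ steps the residuals have norm at most $\gamma\sqrt k/2$. The term containing $G_J$ is equally small for at least half of the survivors, again with probability $1-o(1)$. ∎

### 2. The network to be found

We use the global centre-manifold theorem in the following form [20]. There is an absolute constant $\nu_0\in(0,1/10)$ with this property. Let $v$ range over any finite-dimensional normed space, and consider

$$\dot u=F_1(u,v),\qquad \dot v=-v+F_2(u,v),\qquad \|F_1\|_{C^1},\|F_2\|_{C^1}\le\nu_0. \tag{D2}$$

Then there is an invariant $C^1$ graph $v=\Psi(u)$ with $\|\Psi\|\le\nu_0$ and $\|D\Psi\|\le1$. Along every orbit, $\|v-\Psi(u)\|$ decays at rate at least $1/2$.

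Fix a target $V$ and extend it to $2B$. We may assume $\nu<1$ and $V(u)\cdot u<-\nu$ for $|u|=1$. Choose $\tau>0$ with $\tau(\|V\|_{C^1}+1)\le\nu_0/10$.

Finite linear combinations of the functions $f(w\cdot u+b)$ are dense in $C^1(2B)$ [21]. So there is a map

$$H_0(u)=\sum_{a=1}^Kc_af(w_a\cdot u+b_a),\qquad \|H_0(u)-u-\tau V(u)\|_{C^1(2B)}\le\tau\nu/2 .$$

By adding terms with $c_a=0$, we may assume that the $w_a$ span $\mathbb R^d$.

We choose a small $\delta>0$, then a small $\lambda$, and then let $N\to\infty$. Constants $C$ do not depend on $\delta$, $\lambda$ or $N$. Put

$$\rho=\delta^2\lambda^2,\qquad k=K\lfloor\rho N/K\rfloor,\qquad m=\lfloor\sqrt\lambda\,k\rfloor .$$

Split $T=\{1,\dots,k\}$ into $K$ equal groups, and let $a(i)$ be the group of $i$. Define

$$(\Lambda u)_i=\mathbf 1\{i\in T\}\,w_{a(i)}\cdot u,\qquad \Xi x=\frac Kk\sum_{i\in T}c_{a(i)}x_i,\qquad M=\lambda\Lambda\Xi .$$

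The matrix $M$ is supported on $T\times T$ and has entries $O(\lambda/k)$.

Call a pair $(A^0+M,h^0)$ *prepared* if it has the following two properties, with constants $\kappa,\delta_0>0$ independent of $\delta$ and $\lambda$.

**(P1)** We have $\|A^0\|\le C$. For every $I$ with $|I|\le2m$, the principal submatrix of $A^0$ on $T\cup I$ has norm at most $C\sqrt\rho$.

**(P2)** There are $e^{\Sigma'N}$ vectors $x$, zero on $T$ and pure outside $T$, any two of which differ in at least $\delta_0N$ places. For each of them there is a vector $y^x$ such that

- $y_i^x=b_{a(i)}$ for $i\in T$;
- $s_iy_i^x\ge\kappa/\lambda$ for all but at most $m/2$ players outside $T$;
- $|A^0x+h^0-\lambda y^x|\le C\rho\sqrt N$.

### 3. A typical game is close to a prepared one

Draw $(A^0,h^0)$ from the ensemble. We first show that $(A^0+M,h^0)$ is prepared w.h.p.

For fixed $I$ and large $C$, the submatrix bound in (P1) fails with probability at most $e^{-2k}$. There are at most $e^k$ sets $I$ when $\lambda$ is small. This gives (P1).

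For (P2), apply the freezing hypothesis to the $n=N-k$ players outside $T$, with their couplings multiplied by $\sqrt{N/n}$. Fix $\Sigma''\in(\Sigma',\Sigma)$. For small $\delta_0$ and $\rho$, greedy selection leaves $e^{\Sigma''N}$ profiles with the required separation. Outside $T$ put $\lambda y^x=\sqrt{N/n}\,A^0x+h^0$. The error on these coordinates is at most $C\rho\sqrt N$.

The block of $A^0$ with rows in $T$ and columns outside $T$ has independent entries. It is also independent of the family and of $h^0$. Apply Lemma 2 to the vectors $x/\sqrt N$, with $y=(\lambda b_{a(i)}-h_i^0)_{i\in T}$ and $\gamma=\sqrt\rho$. A fraction $e^{-CN\rho\ln(1/\rho)}$ of the family has error at most $\rho\sqrt N$ on $T$. For small $\lambda$ this gives (P2).

Next we transfer the conclusion to the original ensemble $\mathbb P$. Let $\mathbb P_1$ be the law of $(A^0+M_\pi,h^0)$, where $M_\pi$ is $M$ after a uniformly random relabelling of the players. Let $\mathcal E$ be the event that some relabelling of the game is prepared. We have shown that $\mathbb P_1(\mathcal E)\to1$.

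Since $\Gamma<1$, the covariance of $A$ is invertible, and its inverse defines an inner product $\langle\cdot,\cdot\rangle$. If two independent placements of $T$ share $j$ players, then

$$\langle M_\pi,M_{\pi'}\rangle\le CN(\lambda/k)^2j^2\le Lj^2/k,\qquad L=C\delta^{-2}.$$

The overlap equals $j$ with probability at most $(e\rho k/j)^j$. For $j\ge j_0=2e^{1+L}\rho k$, this probability times $e^{Lj}$ is at most $2^{-j}$. Hence

$$\mathbb E\Big(\frac{d\mathbb P_1}{d\mathbb P}\Big)^2=\mathbb E\,e^{\langle M_\pi,M_{\pi'}\rangle}\le e^{Lj_0^2/k}+1\le e^{C_\delta\rho^3N}.$$

By Cauchy–Schwarz, $\mathbb P(\mathcal E)\ge\frac12e^{-C_\delta\rho^3N}$. By (G1), w.h.p. the game is within $C_\delta\rho^{3/2}\le\rho/2$ of $\mathcal E$. The game with zero diagonal can therefore be written, after relabelling, as

$$A=A^0+M+E,\qquad h=h^0+h^1,\qquad \|E\|\le\rho,\qquad |h^1|\le\rho\sqrt N,$$

with $(A^0+M,h^0)$ prepared. The rest of the proof is deterministic.

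### 4. Invariant manifolds

Fix $x$ from (P2) and write $y=y^x+z$. Equation (1) becomes

$$\dot z=-z+\Lambda H(z)+r(z),\qquad H(z)=\Xi f(y),$$

$$\lambda r(z)=A^0[f(y)-x]+Ef(y)+h^1+(A^0x+h^0-\lambda y^x).$$

We use the norm

$$\|z\|_*=k^{-1/2}\max_{|I|\le m}|z_{T\cup I}|.$$

For small $\lambda$ it satisfies $\|z\|_*\le|z|/\sqrt k\le\lambda^{-2}\|z\|_*$.

Suppose $\|z\|_*\le C$. Then fewer than $m/2$ coordinates outside $T$ have $|z_i|>\kappa/(2\lambda)$, since otherwise $\|z\|_*^2\ge c\lambda^{-3/2}$. So there is a set $I$, depending on $z$, with $|I|\le m$ and

$$s_iy_i\ge\frac{\kappa}{2\lambda},\qquad |f(y_i)-x_i|+f'(y_i)\le4e^{-\kappa/(2\lambda)}\qquad(i\notin T\cup I). \tag{D3}$$

Split $f(y)-x$ into its part on $T\cup I$, which has Euclidean norm at most $C\sqrt k$, and the remainder. Apply the submatrix bound of (P1) to the first part, and (D3) with $\|A^0\|\le C$ to the second. The other terms of $\lambda r$ have Euclidean norm at most $C\rho\sqrt N$. The same splitting applies to $f'(y)\xi$ in the derivative $\lambda\,Dr(z)\xi=(A^0+E)f'(y)\xi$. We obtain

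$$\|r(z)\|_*+\|Dr(z)\|_*\le C\sqrt\rho/\lambda=C\delta . \tag{D4}$$

By Cauchy–Schwarz and the boundedness of $f'$ and $f''$,

$$|DH(z)\xi|\le C\|\xi\|_*,\qquad |[DH(z)-DH(z')]\xi|\le C\|z-z'\|_*\|\xi\|_* . \tag{D5}$$

Also $H(\Lambda u)=H_0(u)$.

Let $P=(\Lambda^{\mathsf T}\Lambda)^{-1}\Lambda^{\mathsf T}$. Both $\Lambda$ and $P$ are bounded by $C$ between the Euclidean norm on $\mathbb R^d$ and $\|\cdot\|_*$. Write $z=\Lambda u+\sqrt\delta\,v$ with $v\in\ker P$. The equations take the form (D2), with

$$F_1=-u+H(z)+Pr(z),\qquad F_2=\delta^{-1/2}(1-\Lambda P)\,r(z).$$

By (D4) and (D5), both $F_2$ and $F_1-[H_0(u)-u]$ are $O(\sqrt\delta)$ in $C^1$ on the set $|u|\le2$, $\|v\|_*\le2$. We fix $\delta$ so that they are at most $\tau\nu/4$.

Multiply $F_1$ and $F_2$ by a smooth cut-off that is supported in this set, has Lipschitz constant at most two, and equals one on

$$\mathcal U_x=\{|u|\le1,\ \|v\|_*\le1\}.$$

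The centre-manifold theorem applies. The set $\mathcal U_x$ is forward invariant, because $F_1\cdot u<0$ for $|u|=1$ and $\|F_2\|_*<1$. On the invariant graph over $B$, the vector field $F_1(u,\Psi(u))$ is within $\tau\nu$ of $\tau V$ in $C^1$. Thus $\mathcal U_x$ carries a $\nu$-copy of $V$.

By (D3), on $\mathcal U_x$ the signs of $y$ agree with those prescribed by $x$ for all but at most $m$ players outside $T$. Since $2m<\delta_0N$, the sets $\mathcal U_x$ are disjoint. This proves Proposition 1. ∎
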